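# A short proof of the automatic robustness of minimum distance functionals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Donoho and Liu (1988) showed that, against contamination measured in a metric $\mu$, the minimum distance (MD) functional built from $\mu$ comes within a factor 2 of the best sensitivity and the best breakdown point among Fisher-consistent functionals. They removed the factor from the breakdown point in invariant models, with equivariant competitors, and from the sensitivity when $\mu$ is Hilbertian and the model is differentiable.

We give a short, self-contained proof of all four statements. The factor-2 bounds are proved as before. The breakdown statement takes one triangle inequality in the parameter space. The sensitivity statement, where the main simplification lies, follows by comparing the minimizer with one other parameter value, obtained by shrinking it toward the truth. We use no minimax functional, Hellinger geodesics, tangent-space projection or expansion of the MD functional.

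The same comparison gives the optimal sensitivity of the minimum Cramér–von Mises functional in location models with a uniformly continuous density.

*AMS subject classification.* 62F35.

*Key words and phrases.* Minimum distance, sensitivity, breakdown point, Hellinger distance, Cramér–von Mises discrepancy.

## 1. Introduction

A minimum distance fit is at least as close to the data as any other member of the model. How many other members must one look at to see that the fit is robust? For the main theorem of Donoho and Liu (1988), hereafter DL, two are enough: the true model, and one lying between the fit and the truth.

Let $\{P_\theta:\theta\in\Theta\}$ be a model, $P_0=P_{\theta_0}$ a fixed member, and $\mu$ a metric on probabilities. A value of the *MD functional* at $P$ is any $\hat\theta$ such that

$$\mu(P,P_{\hat\theta})\le\mu(P,P_\theta)\qquad\text{for all }\theta\in\Theta. \tag{1.1}$$

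Write $\gamma^*$ for sensitivity and $\varepsilon^*$ for breakdown point, both computed over $\mu$-balls about $P_0$. These terms and the others below are defined in Section 2.

**THEOREM 1.1 (Donoho and Liu).**

- **(a)** *$\gamma^*(\hat\theta)\le2\gamma^*(T)$ for every Fisher-consistent $T$.*
- **(b)** *$\varepsilon^*(\hat\theta)\ge\frac12\varepsilon^*(T)$ for every Fisher-consistent $T$.*
- **(c)** *In an invariant setting, such as a location or scale model with $\mu$ invariant, $\varepsilon^*(\hat\theta)\ge\varepsilon^*(T)$ for every equivariant $T$.*
- **(d)** *If $\mu$ is Hilbertian and the model is differentiable at $\theta_0$, then $\gamma^*(\hat\theta)\le\gamma^*(T)$ for every Fisher-consistent $T$.*

These are the four statements that open DL's abstract and are itemized in their introduction. DL establish them in their Corollaries 1 and 2, Section 4.3 and Proposition 4.5. Our hypotheses are no stronger than theirs.

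Parts (a) and (b) already have a proof of a few lines, which we repeat. The work in DL lies in (c) and (d), where they construct an auxiliary optimal functional, compute its bias, and compare $\hat\theta$ with it. We show that neither auxiliary functional is needed.

*Contents of this paper.* Section 2 fixes definitions. Section 3 derives the theorem from three bias bounds. Section 4 treats multivariate location–scatter and the Cramér–von Mises discrepancy, and Section 5 compares the argument with earlier ones. Proofs are collected in Section 6; the first three complete the proof of Theorem 1.1.

## 2. Background on quantitative robustness

*Bias.* Let $D$ be a metric on $\Theta$; for a real location parameter, $D(\theta,\theta')=|\theta-\theta'|$. A functional $T$ is *Fisher-consistent* if $T(P_\theta)=\theta$ for all $\theta$. Following DL, put

$$\begin{aligned}
b_T(\varepsilon)&=\sup\{D(T(P),\theta_0):\mu(P,P_0)\le\varepsilon\},\\
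b(\varepsilon)&=\sup\{D(\hat\theta,\theta_0):\mu(P,P_0)\le\varepsilon,\ \hat\theta\text{ solves (1.1) at }P\},\\
b_0(\varepsilon)&=\sup\{D(\theta,\theta_0):\mu(P_\theta,P_0)\le\varepsilon\}.
\end{aligned}$$

The function $b_0$ is the *gauge*. We set $b_T(\varepsilon)=\infty$ if $T$ is undefined somewhere on the ball. The *sensitivity* and *breakdown point* of $T$ are

$$\gamma^*(T)=\limsup_{\varepsilon\downarrow0}\frac{b_T(\varepsilon)}{\varepsilon},\qquad \varepsilon^*(T)=\sup\{\varepsilon:b_T(\varepsilon)<\infty\},$$

with $\sup\emptyset=0$. Measuring bias from $T(P_0)$ instead of $\theta_0$ changes no breakdown point, and changes nothing if $T$ is Fisher-consistent.

For $\hat\theta$ we use $b$ in place of $b_T$. Thus, as in DL, the results bound all solutions of (1.1), without asserting existence or uniqueness (but see Remark 6.1). We allow $\mu$ to be a pseudometric. When $\mu(P_\theta,P_{\theta'})>0$ for $\theta\ne\theta'$, the only solution at $P_\theta$ is $\theta$, so the MD functional is itself Fisher-consistent.

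*Invariance.* The setting is *invariant* if a group acts on probabilities and acts transitively on $\Theta$, preserving $\mu$ and $D$, with $gP_\theta=P_{g\theta}$. A functional is *equivariant* if $T(gP)=gT(P)$. The set of solutions of (1.1) is then equivariant. The basic examples are location models, and scale models with $D(\theta,\theta')=|\log(\theta/\theta')|$.

*Hilbertian metrics.* We call $\mu$ *Hilbertian* if probabilities can be represented by points of a real Hilbert space so that $\mu(P,Q)=\|P-Q\|$. We use the same letter for a probability and its representative. The representative is the root density for Hellinger distance, and the distribution function for $L_2(P_0)$ distance.

The model is *differentiable at $\theta_0$* if $\Theta$ lies in a normed space, $D$ is the norm distance, $\theta_0$ is an interior point, and for some linear map $A$,

$$P_\theta-P_0=A(\theta-\theta_0)+R(\theta),\qquad\|R(\theta)\|=o(|\theta-\theta_0|). \tag{2.1}$$

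## 3. Bias optimality of MD

Throughout this section, $\mu(P,P_0)\le\varepsilon$ and $\hat\theta$ solves (1.1) at $P$.

### 3.1. Basic bounds

Our first comparison is with $\theta_0$. By (1.1) and the triangle inequality,

$$\mu(P,P_{\hat\theta})\le\varepsilon,\qquad\mu(P_{\hat\theta},P_0)\le2\varepsilon. \tag{3.1}$$

Hence $b(\varepsilon)\le b_0(2\varepsilon)$. For lower bounds, let $P$ range over the model distributions $P_\theta$ in the ball. There $\theta$ solves (1.1), and is also the value of every Fisher-consistent $T$. We have proved the following.

**PROPOSITION 3.1.** *$b_0(\varepsilon)\le b(\varepsilon)\le b_0(2\varepsilon)$, and $b_0\le b_T$ for every Fisher-consistent $T$.*

In particular $b(\varepsilon)\le b_T(2\varepsilon)$, which gives **(a)** and **(b)**.

### 3.2. Breakdown point

By (3.1), $P$ is an $\varepsilon$-contamination of $P_{\hat\theta}$ as well as of $P_0$. An equivariant functional has the same maximal bias at both models. Its value at $P$ must therefore be near both $\hat\theta$ and $\theta_0$.

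**PROPOSITION 3.2.** *In an invariant setting, $b(\varepsilon)\le2b_T(\varepsilon)$ for every equivariant $T$ and every $\varepsilon$.*

So $b$ is finite wherever $b_T$ is, which gives **(c)**.

### 3.3. Sensitivity

Our second comparison is with $\theta_0+t(\hat\theta-\theta_0)$, for a fixed $t<1$. Place $P_0$ at the origin, and let $u$ represent the data and $v$ the fit. If $t\|v\|>\|u\|$, then $tv$ fits better than $v$, and so does every point near $tv$.

**LEMMA 3.3.** *Let $u,v,w$ be vectors in a real inner product space, and let $0<t<1$. If*

$$\|u-v\|\le\|u-w\|\qquad\text{and}\qquad\|w-tv\|\le\tfrac15(1-t)^2\|v\|,$$

*then $t\|v\|\le\|u\|$.*

A differentiable model supplies such a point $w$, and this replaces the 2 in (3.1) by $1/t$.

**PROPOSITION 3.4.** *Suppose $\mu$ is Hilbertian, the model is differentiable at $\theta_0$, and $b_0(\varepsilon)=O(\varepsilon)$. For each $t\in(0,1)$ there is $\varepsilon_t>0$ such that, for $\varepsilon\le\varepsilon_t$ and all $P$ and $\hat\theta$ as above,*

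$$\mu(P_{\hat\theta},P_0)\le\varepsilon/t. \tag{3.2}$$

*Consequently $b(\varepsilon)\le b_0(\varepsilon/t)$ for $\varepsilon\le\varepsilon_t$.*

Put $\gamma_0=\limsup_{\varepsilon\downarrow0}b_0(\varepsilon)/\varepsilon$. By Proposition 3.1, $\gamma^*(T)\ge\gamma_0$ for every Fisher-consistent $T$, so (d) is trivial if $\gamma_0=\infty$. Otherwise Proposition 3.4 gives $\gamma^*(\hat\theta)\le\gamma_0/t$. Letting $t\uparrow1$ gives **(d)**.

DL also state (d) as a ratio. That form follows from $b_0(\varepsilon)\le b(\varepsilon)\le b_0(\varepsilon/t)$.

**COROLLARY 3.5.** *Under the hypotheses of* (d), *if $b_0(\varepsilon)\sim C\varepsilon$ with $0<C<\infty$, then $b(\varepsilon)/b_0(\varepsilon)\to1$ as $\varepsilon\downarrow0$.*

## 4. Generalizations

Nothing in this section is needed for Theorem 1.1.

### 4.1. Multivariate location and scatter

The bounds (3.1) and (3.2) concern distributions and do not mention $D$. Parts (a) and (b) therefore hold with any nonnegative discrepancy in place of $D$, on any parameter set. The discrepancy in (d) may likewise be arbitrary, provided the gauge computed with the norm is $O(\varepsilon)$.

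Take the normal model $\theta=(m,C)$ on $\mathbf R^d$, with coordinates chosen so that $\theta_0=(0,I)$. Its differentiability for Hellinger distance is standard. If that distance between $P_\theta$ and $P_0$ is at most $\varepsilon$, then so is the variation distance. Evaluating both laws on halfspaces gives, for every unit vector $a$,

$$\bigl|\Phi\bigl(a^{\mathsf T}m+k\sqrt{a^{\mathsf T}Ca}\bigr)-\Phi(k)\bigr|\le\varepsilon,\qquad k=0,1,$$

where $\Phi$ is the standard normal distribution function. Hence $m=O(\varepsilon)$ and $C-I=O(\varepsilon)$. The Hellinger MD functional thus has optimal sensitivity for every parameter discrepancy.

For breakdown, use

$$D(\theta,\theta')=\sup_\ell\bigl|\log(E_\theta\ell^2/E_{\theta'}\ell^2)\bigr|,$$

where $\ell$ ranges over nonzero affine functions on $\mathbf R^d$. This is an affine-invariant metric. Its bounded sets are those on which $m$, $C$ and $C^{-1}$ are bounded, so it gives the usual notion of breakdown. Part (c) now applies to every affine-invariant $\mu$, including the variation, Hellinger, halfspace and strip metrics.

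DL's Section 5.1 uses a determinant-based discrepancy instead. It is not a metric, since it vanishes between $(0,I)$ and $(0,C)$ whenever $\det C=1$, and we do not assert (c) for it.

### 4.2. Minimum discrepancy functionals

Let $F$ and $F_\theta$ be the distribution functions of $P$ and $P_\theta$. The Cramér–von Mises discrepancy is

$$\delta(P;P_\theta)=\Bigl(\int(F-F_\theta)^2\,dF_\theta\Bigr)^{1/2}.$$

Use it in place of $\mu$ in (1.1) and in the bias curves. Although $\delta$ is not a metric, both of our arguments apply.

**PROPOSITION 4.1.** *In the location model $F_\theta=F_0(\cdot-\theta)$, we have $b\le2b_T$ for every translation-equivariant $T$. If $F_0$ has a uniformly continuous density $f$, then as $\varepsilon\downarrow0$,*

$$b(\varepsilon)\sim b_0(\varepsilon)\sim\varepsilon/\beta,\qquad\beta=\Bigl(\int f^3\,dx\Bigr)^{1/2},$$

*and $\gamma^*(\hat\theta)\le\gamma^*(T)$ for every Fisher-consistent $T$.*

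DL (Proposition 5.5) obtain optimal sensitivity here by expanding an estimating equation. They assume that $f$ has two continuous derivatives and satisfies four integrability conditions. One of these, $\int|f'|<\infty$, already implies uniform continuity.

## 5. Discussion

### 5.1. What has been simplified

| Part | Steps in DL | Steps here |
|---|---|---|
| (a), (b) | Triangle inequality | The same |
| (c) | Construct a functional and prove it minimax; compute its bias for normed metrics; compute it again along Hellinger geodesics (Propositions 4.2–4.4, Lemmas 8.1–8.2) | One triangle inequality, for all invariant metrics |
| (d) | Show the Gram matrix is nonsingular; project onto the tangent space; bound the bias of the projection; compare the two minimization problems; convert back to parameters | Lemma 3.3, applied once |

Some hypotheses disappear with these steps. Part (c) now includes the Lévy and Prohorov metrics. Parts (a) and (d) need no regularity of the gauge, and in (d) the parameter may be infinite-dimensional.

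The longer proofs do yield more than the theorem, namely exact minimax biases and a linear approximation to $\hat\theta$. We do not recover these. Nor do we reprove DL's sharpness examples, semiparametric comparisons, or sampling results, including the application in their Proposition 1.1.

### 5.2. Relation to earlier work

The theorem, the gauge and the argument of Section 3.1 are DL's. Zhu, Jiao and Steinhardt (2022) develop that bound for broad nonparametric classes.

Proposition 3.2 is a two-point argument of a familiar kind. DL's proof of their Proposition 5.5 already uses the fact that $P$ is close to both models, but passes through the minimax bias. Related bounds for contamination bias are in He and Simpson (1993), and related group arguments for breakdown are in Davies and Gather (2005). Our contribution to (c) is only to apply the idea directly to the competitor $T$.

The closest predecessors for (d) are DL's Proposition 4.5 and the Hellinger case, which they credit to Beran (1977, Theorem 6). DL's Figure 2 gives the geometric reason for a flat model. Frazier (2020) has a related result for simulation-based procedures.

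The ingredients of Lemma 3.3 are classical. Testing a minimizer against points of a segment is the textbook way to study convex projections [see Jain and Kar (2017), Section 2.2], and also underlies the star estimator of Audibert (2008). Inequality (6.1) below comes from the Hilbert-space case of Reshetnyak's quadruple inequality, which Schötz (2019) applies to Fréchet means. We have not seen these ideas used to prove (d). The useful point is that a fixed $t<1$ leaves a margin large enough to absorb the curvature of the model, so the minimizer never has to be located.

Identity (6.2) is the population form of the usual computing formula for the Cramér–von Mises statistic. Inequality (6.3) is also used by DL.

## 6. Proofs of results

**PROOF OF PROPOSITION 3.2.** Write $\hat\theta=g\theta_0$. By (3.1), $\mu(g^{-1}P,P_0)=\mu(P,P_{\hat\theta})\le\varepsilon$. Hence

$$\begin{aligned}
D(\hat\theta,\theta_0)&\le D(g\theta_0,T(P))+D(T(P),\theta_0)\\
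&=D(\theta_0,T(g^{-1}P))+D(T(P),\theta_0)\le2b_T(\varepsilon).\qquad\square
\end{aligned}$$

**PROOF OF LEMMA 3.3.** The case $v=0$ is trivial, so rescale to $\|v\|=1$ and put $\eta=(1-t)^2/5$. Squaring the first hypothesis gives

$$1-\|w\|^2\le2\langle u,v-w\rangle\le2\|u\|\,\|v-w\|. \tag{6.1}$$

The second gives $\|w\|\le t+\eta$ and $\|v-w\|\le1-t+\eta$. If $\|u\|<t$, then

$$1-(t+\eta)^2\le2t(1-t+\eta).$$

This rearranges to $(1-t)^2\le4t\eta+\eta^2<5\eta$, a contradiction. $\square$

**PROOF OF PROPOSITION 3.4.** Take $\theta_0=0$, and put

$$u=P-P_0,\qquad v=P_{\hat\theta}-P_0,\qquad w=P_{t\hat\theta}-P_0.$$

By (3.1), $\|v\|\le2\varepsilon$. So for a constant $K$ and all small $\varepsilon$,

$$|\hat\theta|\le b_0(\|v\|)\le K\|v\|\le2K\varepsilon,$$

and in particular $t\hat\theta\in\Theta$. The linear terms of (2.1) cancel in $w-tv$, leaving

$$\|w-tv\|=\|R(t\hat\theta)-tR(\hat\theta)\|=o(|\hat\theta|)=o(\|v\|)$$

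as $\varepsilon\downarrow0$, uniformly in $P$ and $\hat\theta$. Also $\|u-v\|\le\|u-w\|$ by (1.1). For small $\varepsilon$, Lemma 3.3 therefore gives $t\|v\|\le\|u\|\le\varepsilon$. $\square$

This completes the proof of Theorem 1.1.

**REMARK 6.1.** The proof of Proposition 3.2 bounds every $\theta$ with $\mu(P,P_\theta)\le\varepsilon$. Consider a real location model with $\theta\mapsto P_\theta$ continuous in $\mu$. If $b_T(\varepsilon)<\infty$ for some equivariant $T$, the solution set of (1.1) is therefore nonempty and compact at every $P$ within $\varepsilon$ of a member of the model. Its least element is an equivariant version of the MD functional there.

**PROOF OF PROPOSITION 4.1.** The proofs of $b\le2b_T$ for equivariant $T$, of $b_0\le b$, and of $b_0\le b_T$ for Fisher-consistent $T$ used neither symmetry nor the triangle inequality for $\mu$. They apply to $\delta$, so only the asymptotics remain. Take $\theta_0=0$.

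We need two facts about a continuous distribution function $G$. Let $X(s)=\inf\{x:F(x)\ge s\}$ for $0<s<1$, so that $X(s)\le x$ exactly when $s\le F(x)$. By Fubini's theorem,

$$\int(F^2-2FG)\,dG=\int_0^1\!\int_{G(X(s))}^1 2(s-y)\,dy\,ds=\int_0^1\bigl(s-G(X(s))\bigr)^2ds-\tfrac13.$$

Since $\int G^2\,dG=\frac13$,

$$\int(F-G)^2\,dG=\int_0^1\bigl(s-G(X(s))\bigr)^2\,ds. \tag{6.2}$$

Next, suppose $F(x)>G(x)$. Using $F(y)\ge F(x)$ on the set where $G(x)<G(y)<F(x)$ bounds the left side of (6.2) below by $(F(x)-G(x))^3/3$. The case $F(x)<G(x)$ is symmetric, so

$$\int(F-G)^2\,dG\ge\tfrac13\sup|F-G|^3. \tag{6.3}$$

Now let $\delta(P;P_0)\le\varepsilon$, so that $\delta(P;P_{\hat\theta})\le\varepsilon$ too. All limits below are uniform in $P$ and $\hat\theta$ as $\varepsilon\downarrow0$. By (6.3), both $\sup|F-F_0|$ and $\sup|F-F_{\hat\theta}|$ tend to 0. Hence $P\to P_0$ weakly and $\hat\theta\to0$. A uniformly continuous density is bounded, so $\int f^2\,dP\to\beta^2$. Uniform continuity also gives

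$$\sup_x|F_\theta(x)-F_0(x)+\theta f(x)|=o(|\theta|). \tag{6.4}$$

Fix $t\in(0,1)$, and in $L_2(0,1)$ put

$$u(s)=s-F_0(X(s)),\qquad v=(F_{\hat\theta}-F_0)\circ X,\qquad w=(F_{t\hat\theta}-F_0)\circ X.$$

By (6.2), $\|u\|\le\varepsilon$ and

$$\|u-v\|=\delta(P;P_{\hat\theta})\le\delta(P;P_{t\hat\theta})=\|u-w\|.$$

Since $X$ has law $P$, (6.4) gives $\|v\|=(\beta+o(1))|\hat\theta|$ and $\|w-tv\|=o(|\hat\theta|)$. For small $\varepsilon$, Lemma 3.3 yields $t(\beta+o(1))|\hat\theta|\le\varepsilon$. As $t$ is arbitrary, $\limsup b(\varepsilon)/\varepsilon\le1/\beta$.

Finally, (6.4) gives $\delta(P_\theta;P_0)=(\beta+o(1))|\theta|$ as $\theta\to0$, so $\liminf b_0(\varepsilon)/\varepsilon\ge1/\beta$. Since $b_0\le b$, both ratios tend to $1/\beta$. $\square$
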